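# THE MATRIX-VECTOR COMPLEXITY OF THE EXTENDED TRUST-REGION SUBPROBLEM WITH A FIXED NUMBER OF NEGATIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Hessian-vector products are needed to solve the extended trust-region (ETR) subproblem globally. Let the radius be 1, let there be $m$ linear constraints, and let the Hessian have norm at most 1 and at most $r$ negative eigenvalues, bounded in modulus by $\rho_1,\dots,\rho_r$. For fixed $r$ and sufficiently large dimension $n$, the worst-case number of products for additive error $\varepsilon$ is
$$\varepsilon^{-1/2}\min\Big\{m+1,\ \prod_{i=1}^r(1+\rho_i/\varepsilon)^{1/2}\Big\},$$
up to factors polylogarithmic in $n/\varepsilon$. Arithmetic is exact, and only products are counted. The main result is the lower bound, which holds for all adaptive randomized algorithms and uses only nonnegativity constraints. In particular, for a box intersected with the trust region the optimal exponent of $1/\varepsilon$ is $(r+1)/2$. The upper bounds combine the block Lanczos method with known techniques.

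**Key words.** extended trust-region subproblem, indefinite quadratic programming, box constraints, block Lanczos method, oracle complexity, Wishart matrix

**AMS subject classifications.** 90C20, 90C26, 90C60, 65K05

## 1. Introduction.

Our subject is the extended trust-region (ETR) subproblem

$$\min\ f(p):=\tfrac12p^TMp+q^Tp \tag{1}$$
$$\text{s.t.}\quad Ap=\beta,\quad Bp\le\gamma,\quad \|p\|\le\Delta, \tag{2}$$

in which $M\in\mathbb R^{n\times n}$ is symmetric and $A,B$ have at most $m$ rows in total. In large-scale applications $M$ is available through products $v\mapsto Mv$. We ask how many products are needed to find a feasible point whose value is within $\varepsilon$ of the global minimum. The data are scaled so that $\|M\|\le1$ and $\Delta=1$.

Without linear constraints, negative curvature costs little. A randomized version of the Lanczos method of Gould et al. [11] needs $O(\varepsilon^{-1/2}\log n)$ products for any $M$ [6]. With linear constraints, exact convex relaxations are known under additional conditions [5, 13, 14], and the problem is polynomially solvable for fixed $m$ [2].

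Song and Yang [23] project (1)–(2) onto the block Krylov subspace generated by $[q,A^T,B^T]$. Their method needs no exact relaxation, but one block step costs $m+1$ products. They name box constraints as a topic for future work. In that case $m\ge n$, and the first block already spans the whole space. This raises two questions: when is the factor $m$ necessary, and what replaces it when $m$ is large?

A natural parameter is the number $r$ of negative eigenvalues. Exact quadratic programming is NP-hard for $r=1$ [20]. For fixed $r$, however, Vavasis [25] reduces approximate minimization to a grid of convex problems whose size grows like $\varepsilon^{-r/2}$; see [7, 16] for later developments. Grids are known to be unavoidable for general smooth black-box functions [19]. That argument does not apply here, because all the convex problems share one matrix and one product carries information about all of them. For example, $O(\varepsilon^{-2}\log N)$ random products estimate $u^TMu$ to within $\varepsilon$ for $N$ given unit vectors $u$ simultaneously.

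Lower bounds against randomized matrix-vector algorithms are known for linear systems and eigenvalue problems [3, 8, 21, 22]. The bound of [22] for $r$ eigenvectors is linear in $r$. To our knowledge, no published lower bound for (1)–(2) has an exponent of $1/\varepsilon$ that grows with $r$.

We answer both questions. Let the negative eigenvalues be bounded in modulus by $\rho_1,\dots,\rho_r$, and put

$$D:=\prod_{i=1}^r\Big(1+\frac{\rho_i}{\varepsilon}\Big)^{1/2},\qquad T_*:=\frac{\min\{m+1,D\}}{\sqrt\varepsilon},\qquad \ell:=(r+1)\log_2\frac4\varepsilon. \tag{3}$$

With $C$ an absolute constant, every randomized algorithm needs at least $\ell^{-C(r+1)}T_*-1$ products in the worst case, provided that $n\ge\ell^{C(r+1)}T_*$ (Theorem 4.5). This holds even if all linear constraints have the form $p_i\ge0$ and all other computation is free. Conversely, $C^{r+1}T_*\log(2n/\varepsilon)$ products suffice (Theorem 5.1).

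Thus, for fixed $r$ and up to logarithms, the method of [23] with one added random vector is optimal while $m\le D$. Beyond that point the complexity stops growing with $m$. With box constraints and $\rho_i=1$, each negative eigenvalue multiplies it by $\varepsilon^{-1/2}$.

The new contribution is the lower bound. Its proof uses the conditioning of Wishart matrices on products, due to Braverman et al. [3], and periodic reweighting of Gaussian measures as in [4] (see also [9]). It also uses the folding construction of triangle waves [24, 27]. Simulating a circuit by weighted penalties in a box-constrained quadratic program appears in [10]. Our simulation must use only $r$ negative eigenvalues and lose only logarithmic factors in accuracy.

Section 2 fixes the model and collects preliminary facts. Section 3 hides an index in a random matrix, and section 4 converts this construction into ETR instances. Section 5 gives the matching algorithms. Section 6 lists some open questions.

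## 2. Notation and preliminary results.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbf 1$ for the vector of ones. The subspace $\mathcal K_k(M,G)$ is spanned by the columns of $G,MG,\dots,M^{k-1}G$. For a quadratic function $F$, its homogeneous part of degree two is $\widehat F$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $0<\varepsilon\le1$, $0\le r\le n$, and $1\ge\rho_1\ge\dots\ge\rho_r>0$.

*Assumption* 2.1. The set (2) is nonempty, $\Delta=1$, and $\|M\|\le1$. The matrix $M$ has at most $r$ negative eigenvalues, and its $i$th smallest eigenvalue is at least $-\rho_i$ for $i\le r$.

**DEFINITION 2.2.** *A $T$-product algorithm knows all data except $M$. It computes at most $T$ products $Mv$, choosing each $v$ as a measurable function of its random seed and the earlier answers. It solves an instance to accuracy $\varepsilon$ if, with probability at least $2/3$, it returns a feasible point whose value is within $\varepsilon$ of the minimum.*

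The seed, the queries, and the answers form the *history*. Since $\nabla f(p)=Mp+q$, the model includes all first-order methods, with projections free of charge.

### 2.1. Wishart matrices.

Let $\mathcal W_d(\nu)$ be the law of $X^TX$, where $X\in\mathbb R^{\nu\times d}$ has independent standard normal entries and $\nu\ge d$.

**LEMMA 2.3** (see [17, section 3.2]). *Let $Y\sim\mathcal W_d(\nu)$.*

(i) *We have $Y=\binom{\chi}{g}\binom{\chi}{g}^T+\operatorname{diag}(0,Y')$, where $\chi^2\sim\chi^2_\nu$, $g\sim N(0,I_{d-1})$, and $Y'\sim\mathcal W_{d-1}(\nu-1)$ are independent.*

(ii) *If $O$ has $L$ orthonormal rows, then $(OY^{-1}O^T)^{-1}\sim\mathcal W_L(\nu-d+L)$.*

(iii) *If $d=L$, $\nu=2L$, and $\|e\|=1$, then $Y^{-1}e$ has the law of $(e+g/\chi_2)/\chi_1^2$, where $\chi_1^2\sim\chi^2_{L+1}$, $\chi_2^2\sim\chi^2_{L+2}$, and $g\sim N(0,I-ee^T)$ are independent.*

For (iii), take $e=e_1$ and invert by blocks. The Schur complement of $Y_{22}$ has law $\chi^2_{L+1}$ and is independent of $(Y_{21},Y_{22})$. Given $Y_{22}$, the vector $Y_{22}^{-1}Y_{21}$ has law $N(0,Y_{22}^{-1})$. By (ii), its one-dimensional marginals are those of $g/\chi_2$.

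We will also use the Chernoff bound $\mathbb P(\max_i\chi_i^2>4L)\le8\cdot2^{-L}$.

For integers $L\ge4$ and $k\ge8$, let $d=kL$, and let $E$ consist of the first $L$ columns of $I_d$. Define the random matrices $W$ and $Z$ by

$$dW\sim\mathcal W_d(d+L),\qquad Z:=k^{-1}E^TW^{-1}E. \tag{4}$$

By Lemma 2.3(ii), $LZ^{-1}\sim\mathcal W_L(2L)$. For a Gaussian matrix $X\in\mathbb R^{(a+L)\times a}$, we have $\|X^\dagger\|\le2e\sqrt{a+L}/(L+1)$ with probability at least $1-2^{-L}$ [12, Proposition 10.4]. Also, $\|X\|\le\sqrt{a+L}+\sqrt a+t$ with probability at least $1-2e^{-t^2/2}$ [26]. Hence the event

$$\mathcal E:=\{\|W\|\le9,\ \ W\succeq I/(60k^2),\ \ \|Z\|\le60\} \tag{5}$$

fails with probability at most $3\cdot2^{-L}$.

### 2.2. Two Gaussian estimates.

If $g\sim N(0,I_\nu)$ and $\nu\ge5$, then

$$\mathbb E\|\mu+g\|^{-2}\le(\nu-4+\|\mu\|^2)^{-1}. \tag{6}$$

Indeed, the left side equals $\mathbb E(\nu-2+2J)^{-1}$, where $J$ is Poisson with mean $\|\mu\|^2/2$. Its product with $\|\mu\|^2$ equals $\mathbb E[2J/(\nu-4+2J)]$, and its product with $\nu-4$ is at most $\mathbb E[(\nu-4)/(\nu-4+2J)]$.

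Let $\operatorname{tri}(x)$ be the distance from $x$ to the odd integers. Then

$$\operatorname{tri}(x)=\frac12+\frac4{\pi^2}\sum_{\nu=1,3,5,\dots}\frac{\cos\pi\nu x}{\nu^2}. \tag{7}$$

For $\theta\in\mathbb R^s$, put $\Psi(\theta):=\prod_{i=1}^s(1+\cos\pi\theta_i)\in[0,2^s]$.

**LEMMA 2.4.** *If $\theta$ is Gaussian, with any mean and with covariance at least $\sigma^2I$, then $|\mathbb E\Psi(\theta)-1|\le(1+e^{-\pi^2\sigma^2/2})^s-1$.*

*Proof.* Expand $\Psi(\theta)=\sum_{\kappa\in\{0,\pm1\}^s}2^{-\|\kappa\|^2}e^{\mathrm i\pi\kappa^T\theta}$ and use $|\mathbb Ee^{\mathrm i\pi\kappa^T\theta}|\le e^{-\pi^2\sigma^2\|\kappa\|^2/2}$. ∎

## 3. A hidden index.

In this section we reweight the law of $W$ in $N$ different ways. We show that detecting a randomly chosen reweighting takes $\Omega(Nk)$ products. The first step shows that, however the products are chosen, $T$ of them leave $Z$ uncertain outside $O(T/k)$ directions on average.

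**LEMMA 3.1.** *Suppose that an algorithm computes $T\le d/4$ products with $W$. Then*

$$Z=Z_0+L\,\Sigma^{1/2}Y^{-1}\Sigma^{1/2}, \tag{8}$$

*where $Z_0$ and $\Sigma\succ0$ are determined by the history and $Y\sim\mathcal W_L(2L)$ is independent of it. Let $R$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues below $1/2$. Then $\mathbb E\dim R\le36T/k$. For $T=0$, we have $Z_0=0$ and $\Sigma=I$.*

*Proof.* We may assume that the queries are orthonormal. After $t$ queries, let $Y_t$ be the Schur complement of $dW$ on their orthogonal complement. We show by induction that $Y_t\sim\mathcal W_{d-t}(d+L-t)$ is independent of the history and that
$$E^T(dW)^{-1}E=G_t+C_tY_t^{-1}C_t^T,$$
with $G_t,C_t$ determined by the history. Initially $G_0=0$ and $C_0=E^T$.

Rotate the basis of the complement so that the next query is its first vector. The answer is then equivalent to the first column of $Y_t$, that is, to $(\chi,g)$ in Lemma 2.3(i). Moreover, $Y_{t+1}=Y'$. Write $C_t=[x,\ C']$. Block inversion gives
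$$G_{t+1}=G_t+xx^T/\chi^2,\qquad C_{t+1}=C'-xg^T/\chi,$$
which completes the induction.

Put $\Sigma_t=C_tC_t^T$. Conditionally on the history at time $t$,

$$\mathbb E\,\Sigma_{t+1}=C'C'^T+\frac{d-t-1}{d+L-t-2}\,xx^T\preceq\Sigma_t. \tag{9}$$

Next consider $\eta:=\det\Sigma_{t+1}/\det\Sigma_t$. This ratio is unchanged if the rows of $C_t$ are replaced by an orthonormal basis of their span. Choose a basis of the form $(0,v_1^T),\dots,(0,v_{L-1}^T),(\cos\phi,\sin\phi\,v^T)$, where $v_1,\dots,v_{L-1},v$ are orthonormal. Then
$$\eta=\|\sin\phi\,v-\cos\phi\,g'/\chi\|^2.$$
Here $g'$ is the projection of $g$ onto the complement of $v_1,\dots,v_{L-1}$, which has dimension $\nu=d-t-L$. In particular, $\Sigma_{t+1}\succ0$ almost surely. By (6) and convexity,
$$\mathbb E[\eta^{-1}\mid\chi]\le\Big(\cos^2\phi\,\frac{\nu-4}{\chi^2}+\sin^2\phi\Big)^{-1}\le\cos^2\phi\,\frac{\chi^2}{\nu-4}+\sin^2\phi.$$
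Since $\nu-4\ge d/2$, we obtain $\mathbb E\eta^{-1}\le1+(2L+4)/(\nu-4)\le1+6/k$. Hence $\mathbb E(-\log\eta)\le6/k$.

Set $\Sigma=\Sigma_T$ and $Z_0=LG_T$. Lemma 2.3(ii), with $O=\Sigma^{-1/2}C_T$, gives (8). The last estimate and (9) yield
$$\mathbb E(\operatorname{tr}\Sigma-L-\log\det\Sigma)\le6T/k.$$
The function $\lambda-1-\log\lambda$ is nonnegative, and it exceeds $1/6$ for $\lambda<1/2$. The bound on $\mathbb E\dim R$ follows. ∎

By (8) and Lemma 2.3(iii), the conditional law of $Zu$ given the history is a mixture of Gaussian laws indexed by $(\chi_1,\chi_2)$. In each component,

$$\operatorname{Var}(x^TZu)=\frac{L^2}{\chi_1^4\chi_2^2}\,(u^T\Sigma u)\,\min_{a\in\mathbb R}\,(x-au)^T\Sigma(x-au). \tag{10}$$

We next construct $N$ subspaces such that no small subspace $R$ comes close to many of them.

**LEMMA 3.2.** *There are absolute constants $\delta,\tau\in(0,1/2)$ such that the following holds for all large $N$, with $s=\lfloor\delta N\rfloor$. There exist $H\in\mathbb R^{N\times s}$ with orthonormal columns and vectors $u_j,\bar u_j\in\{\pm N^{-1/2}\}^N$, $1\le j\le N$, with two properties.*

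(i) *The matrix $U\in\mathbb R^{2N\times N}$ with columns $(u_j,\bar u_j)$ has norm at most $C$.*

(ii) *Let $S_j=\sqrt N\operatorname{diag}(\bar u_j)$. For every subspace $R\subset\mathbb R^{2N}$ with $\dim R\le s$, at least $9N/10$ indices $j$ satisfy*

$$\operatorname{dist}\big((au_j,S_jH\kappa),R\big)^2\ge\tau(a^2+\|\kappa\|^2)\qquad\forall a\in\mathbb R,\ \kappa\in\mathbb R^s. \tag{11}$$

*Proof.* By Kashin's theorem [15], there is an absolute $c_0\in(0,1]$ such that $\|h\|_1\ge c_0\sqrt N\|h\|$ on some subspace of $\mathbb R^N$ of dimension $\lfloor N/2\rfloor$. Choose the columns of $H$ in this subspace, and let $\mathcal X=\{(a\mathbf 1,H\kappa)\}\subset\mathbb R^{2N}$.

A unit vector $x\in\mathcal X$ has $\|x\|_1\ge c_0\sqrt N$. Write $x=x'+x''$, where $x'$ keeps the entries of modulus at most $2/(c_0\sqrt N)$. Then $\|x''\|_1\le c_0\sqrt N/2$, so $\|x'\|\ge c_0/\sqrt8$. Therefore $\|x''\|\le1-5\tau$ with $\tau=c_0^2/80$.

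Let $\mathsf S_1,\dots,\mathsf S_N$ be independent uniformly random diagonal sign matrices of order $2N$, and put $(u_j,\bar u_j)=\mathsf S_j\mathbf 1/\sqrt N$. Property (i) holds with probability tending to 1 [26, Theorem 5.39]. For any unit vector $w$, Hoeffding's inequality applied to $w^T\mathsf S_jx'$ gives
$$\mathbb P(w^T\mathsf S_jx>1-4\tau)\le e^{-c_1N},\qquad c_1=\tau^2c_0^2/8.$$

Take $\tau$-nets of the unit spheres of $\mathcal X$ and $\mathbb R^s$. Also take a $\tau$-net, in the spectral norm, of the matrices $V\in\mathbb R^{2N\times s}$ with orthonormal columns. These nets can be chosen with at most $(3/\tau)^{s+1}$, $(3/\tau)^s$, and $(3/\tau)^{2Ns}$ elements.

For $V$ in the net, call $j$ exceptional if $(Ve)^T\mathsf S_jx>1-4\tau$ for some net points $e,x$. If $\delta$ is small, this has probability at most $e^{-c_1N/2}$. The probability that some $V$ in the net has more than $N/10$ exceptional indices is then at most
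$$(3/\tau)^{2Ns}\,2^N\,e^{-c_1N^2/20},$$
which tends to 0 for small $\delta$. Fix signs that avoid this event and satisfy (i).

Given $R$, enlarge it to dimension $s$ and approximate an orthonormal basis of it by a net element. For each nonexceptional $j$ and all unit vectors $w\in R$, $x\in\mathcal X$, the three approximations give $w^T\mathsf S_jx\le1-\tau$. This implies (11). ∎

From now on $L=2N$ and $\omega:=\ln N$. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $k$, $j$, and the algorithm. Put $\hat u_j=(u_j,0)\in\mathbb R^L$, let $w_j\in\mathbb R^N$ be the second half of $Z\hat u_j$, and define

$$a_j:=\hat u_j^TZ\hat u_j,\qquad\theta_j:=\omega\sqrt N\,H^TS_jw_j,\qquad\zeta_j:=\frac1s\sum_{i=1}^s\operatorname{tri}(\theta_{j,i}). \tag{12}$$

Let $\mathbb P$ be the law of $W$ in (4), and let $\mathbb P_j$ have density $\Psi(\theta_j)/\mathbb E\Psi(\theta_j)$ with respect to $\mathbb P$. Call $j$ *regular* if
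$$|a_j-1|\le N^{-1/4},\qquad\|w_j\|_\infty\le\omega/\sqrt N,\qquad\|\theta_j\|_\infty\le\omega^2.$$

**LEMMA 3.3.** *We have $\mathbb E\Psi(\theta_j)=1+o(1)$. Moreover, each of the following holds with probability $1-o(1)$.*

(i) *Under $\mathbb P$, the event $\mathcal E$ occurs and every $j$ is regular with $\zeta_j\le0.55$.*

(ii) *Under $\mathbb P_j$, the event $\mathcal E$ occurs and $j$ is regular with $\zeta_j\ge0.65$.*

*Proof.* Represent $Z\hat u_j$ by Lemma 2.3(iii). Then $a_j=L/\chi_1^2$. Given $\chi=(\chi_1,\chi_2)$, the entries of $w_j$ are independent centered normal variables with variance $L^2/(\chi_1^4\chi_2^2)$. The same holds for $\theta_j$, with the variance multiplied by $\omega^2N$.

If $\max_i\chi_i^2\le4L$, the latter variance is at least $\omega^2/128$, and Lemma 2.4 gives $\mathbb E[\Psi(\theta_j)\mid\chi]=1+o(1)$. The other values of $\chi$ contribute at most $2^s\cdot8\cdot2^{-L}=o(1)$. This proves the first assertion. It also shows that the laws of $\chi$ under $\mathbb P$ and $\mathbb P_j$ differ by $o(1)$ in total variation.

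Call $\chi$ typical if $|\chi_i^2/L-1|\le N^{-1/4}/2$ for $i=1,2$. Under $\mathbb P$ this fails with probability at most $Ce^{-c\sqrt N}$. For typical $\chi$, the condition on $a_j$ holds, and each entry of $w_j$ or $\theta_j$ violates its bound with probability at most $2e^{-\omega^2/2}$. By (7), the conditional mean of $\operatorname{tri}(\theta_{j,i})$ is $1/2+o(1)$. Hoeffding's inequality and a union bound prove (i).

For (ii), note first that $\mathbb P_j(\mathcal E^c)\le C2^{s-L}=o(1)$. Condition on a typical $\chi$. Under $\mathbb P_j$ the entries of $\theta_j$ remain independent, and by (7),
$$\mathbb E_j\operatorname{tri}(\theta_{j,i})=\tfrac12+2\pi^{-2}+o(1)>0.7.$$
Hence $\zeta_j\ge0.65$ with probability $1-o(1)$.

Finally, let $\xi$ be a linear functional of $w_j$. Weighting a Gaussian law by $e^\xi$ changes only its mean, so Lemma 2.4 gives $\mathbb E_j[e^\xi\mid\chi]=(1+o(1))\mathbb E[e^\xi\mid\chi]$. The Chernoff bounds for the entries of $w_j$ and $\theta_j$ therefore persist under $\mathbb P_j$. ∎

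We can now prove the main result of this section.

**THEOREM 3.4.** *Let $N$ be sufficiently large, and suppose that an algorithm computes $T\le\delta Nk/360$ products with $W$. Every event $\mathcal A$ determined by its history satisfies*
$$\frac1N\sum_{j=1}^N\mathbb P_j(\mathcal A)\le\mathbb P(\mathcal A)+\frac15.$$

*Proof.* By Lemma 3.1 and Markov's inequality, $\dim R\le s$ with $\mathbb P$-probability at least $0.9$. Fix such a history and an index $j$ satisfying (11). We have
$$\kappa^T\theta_j=\omega\sqrt N\,(0,S_jH\kappa)^TZ\hat u_j,\qquad x^T\Sigma x\ge\tfrac12\operatorname{dist}(x,R)^2\quad\forall x.$$
Thus (10) and (11) show that, in each mixture component with $\max_i\chi_i^2\le4L$,
$$\operatorname{Var}(\kappa^T\theta_j)\ge\frac{\omega^2N}{64L}\cdot\frac{\tau^2}4\|\kappa\|^2=\frac{\tau^2\omega^2}{512}\|\kappa\|^2.$$
By Lemma 2.4, the conditional expectation of $\Psi(\theta_j)$ given this history is at least $1-o(1)$. This holds for at least $0.9N$ indices. Consequently,
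$$\frac1N\sum_j\mathbb P_j(\mathcal A^c)\ge0.9\,(0.9-\mathbb P(\mathcal A))-o(1),$$
and the assertion follows. ∎

## 4. Lower bounds.

We now build an ETR instance whose optimal value depends on $\max_j\zeta_j$. An $r$-dimensional variable selects $j$, and nonnegative variables carry out the nonlinear operations in (12).

### 4.1. Folding by sign constraints.

Let $\Gamma_0=\{0\}$. For $b\ge1$, let $\Gamma_b$ be the set of odd integers in $(-2^b,2^b)$. For $h>0$, define $\varphi_{b,h}(x)=\operatorname{dist}(x,h\Gamma_b)$. This function is 1-Lipschitz, and $\varphi_{0,h}(x)=|x|$. For $b\ge1$,

$$\varphi_{b,h}(x)=\varphi_{b-1,h}(|x|-2^{b-1}h),\qquad\varphi_{b,h}(x)=h\operatorname{tri}(x/h)\ \text{ if }|x|\le2^bh. \tag{13}$$

The next lemma computes $\varphi_{b,h}$ by a quadratic penalty whose negative curvature is confined to the input.

**LEMMA 4.1.** *Let $t=b+1$. There are a quadratic function $F(x,v)$ on $\mathbb R\times\mathbb R^{2t}$ with $\|\nabla^2F\|\le Ct^2$ and a linear function $o(v)$ of norm $\sqrt2$ such that:*

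(i) *$F(x,v)\ge(o(v)-\varphi_{b,h}(x))^2$ whenever $v\ge0$;*

(ii) *for each $x$, some $v\ge0$ satisfies $F(x,v)=0$ and $\|v\|\le\sqrt t\,(|x|+(2^b-1)h)$;*

(iii) *$\widehat F(x,v)\ge o(v)^2-6tx^2$ for all $x$ and $v$.*

*Proof.* Use variables $v_l^+,v_l^-$ for $1\le l\le t$. Put $\sigma_0=x$, $\sigma_l=v_l^++v_l^-$, and $o(v)=\sigma_t$. Let $\mu_1=0$ and $\mu_l=2^{t-l}h$ for $l\ge2$. Define $e_l=v_l^+-v_l^--(\sigma_{l-1}-\mu_l)$ and
$$F=2t\sum_{l=1}^t(1+1/t)^{t-l}\big[4v_l^+v_l^-+(t+1)e_l^2\big].$$
The Hessian bound holds because each variable occurs in at most two summands.

If $v\ge0$, then
$$\big|\sigma_l-|\sigma_{l-1}-\mu_l|\big|\le2\min\{v_l^+,v_l^-\}+|e_l|.$$
The square of the right side is at most $2(4v_l^+v_l^-+e_l^2)$. By (13), the sum of these errors bounds $|\sigma_t-\varphi_{b,h}(x)|$. The Cauchy–Schwarz inequality gives (i).

For (ii), let $v_l^\pm$ be the positive and negative parts of $\sigma_{l-1}-\mu_l$.

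For (iii), put $\lambda=v_l^+-v_l^-$. The homogeneous part of the $l$th bracket is
$$\sigma_l^2-\lambda^2+(t+1)(\lambda-\sigma_{l-1})^2\ge\sigma_l^2-(1+1/t)\sigma_{l-1}^2.$$
The weighted sum telescopes, so $\widehat F\ge2t\,(\sigma_t^2-(1+1/t)^tx^2)$. ∎

To *fold* a vector means to apply one copy of Lemma 4.1 to each entry. The *penalty* is the sum of the functions $F$, and the *output* is the vector of the values $o(v)$.

### 4.2. The hard instance.

Fix $r\ge1$ and powers of two $K_1,\dots,K_r\ge2$ whose product $N$ is large. Let $k\ge\max\{8,K_1,\dots,K_r\}$ be an integer. Identify the $N$ indices of section 3 with the points of the grid $\mathcal J=\prod_i\{1,\dots,K_i\}$.

The variable $p$ consists of free vectors $y\in\mathbb R^r$ and $z\in\mathbb R^d$, together with the nonnegative variables of the following folds.

*Stage* 0. Fold $y_i-(K_i+1)/2$ with $(b,h)=(\log_2K_i,1/2)$, for each $i$. Let $F_0$ be the penalty plus the squared norm of the output. By Lemma 4.1(i), $F_0\ge\operatorname{dist}(y,\mathcal J)^2/2$.

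*Stage* 1. Let $h=(4^rN)^{-1/2}$, and let $b$ be minimal with $2^b\ge2\sum_iK_i$. Fold the vector with entries
$$2h\sum_i\frac{\xi_iy_i}{4K_i},\qquad\xi\in\prod_i\{0,\dots,4K_i-1\}.$$
Call the penalty $F_1$ and the output $o_1$. If $y=j\in\mathcal J$ and $F_1=0$, then (7) and (13) show that $o_1-h\mathbf 1/2$ is column $j$ of
$$\Phi:=\frac4{\pi^2}\sum_{\nu=1,3,5,\dots}\nu^{-2}\Phi_\nu,\qquad(\Phi_\nu)_{\xi j}:=h\cos\Big(2\pi\nu\sum_i\frac{\xi_ij_i}{4K_i}\Big).$$

An odd $\nu$ is invertible modulo $4K_i$, and $j_i+j_i'$ is never divisible by $4K_i$. Orthogonality of characters therefore gives $\Phi_\nu^T\Phi_\nu=I/2$. Hence the least singular value of $\Phi$ is at least $4\pi^{-2}2^{-1/2}(2-\pi^2/8)>1/5$. Define the affine function
$$(u,\bar u):=U\Phi^\dagger(o_1-h\mathbf 1/2),\qquad\hat u:=(u,0).$$
The pair $(u,\bar u)$ equals $(u_j,\bar u_j)$ when $y=j$ and $F_1=0$.

*Stage* 2. Put
$$F_2:=z^TWz-2k^{-1/2}\hat u^TE^Tz+60\|u\|^2,$$
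and let $o_2$ be the second half of $k^{-1/2}E^Tz$. This is the only stage that involves $W$.

*Stage* 3. Fold $o_2+\omega\bar u$ with $b=0$. Call the penalty $F_3$ and the output $o_3$.

*Stage* 4. Fold $H^T(o_3-\omega\mathbf 1/\sqrt N)$ with $h=1/(\omega\sqrt N)$ and the least $b$ such that $2^b\ge\omega^2$. Call the penalty $F_4$ and the output $o_4$. Put $\zeta(p):=(\omega\sqrt N/s)\mathbf 1^To_4$.

All folding depths are $O(\omega)$. The linear parts of the maps between stages, and the functional $\zeta$, have norms at most $\omega^C$. Let $\Theta=\omega^{C_0}$, where the absolute constant $C_0$ is large enough for (15) and (16) below. These inequalities do not involve the weights that we now choose. Set $\alpha=\Theta^{-3}$ and

$$f:=\alpha^{-5}(F_0+F_1)+F_2+\alpha F_3+\alpha^2F_4-\alpha^3\zeta. \tag{14}$$

Let $z(u)=k^{-1/2}W^{-1}E\hat u$. For $j\in\mathcal J$, let $p^j$ be the point with $y=j$, $z=z(u_j)$, and all folding variables chosen by Lemma 4.1(ii).

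**LEMMA 4.2.** *Suppose that $\mathcal E$ occurs and $N$ is sufficiently large. Then:*

(i) *$\|\nabla^2f\|\le\omega^C$, and $\widehat f(p)\ge-\omega^C\|y\|^2$ for all $p$;*

(ii) *$f(p)\ge\min_jf(p^j)-\alpha^3/100$ for every $p$ satisfying the sign constraints;*

(iii) *$\|p^j\|\le\omega^Ck$ for all $j$, and $f(p^j)=60-a_j-\alpha^3\zeta_j$ if $j$ is regular.*

*Proof.* From $\|Z\|\le60$ we obtain $k^{-1}\|E^Tx\|^2\le60\,x^TWx$ for all $x$. We use this in (i) and (ii).

(i) The norm bound follows from Lemma 4.1 and $\|W\|\le9$. Completing a square gives $F_2\ge z^TWz/2-60\|u\|^2$ for all $(u,z)$. Together with Lemma 4.1(iii), this yields

$$\begin{aligned}&\widehat F_0+\widehat F_1\ge\|o_1\|^2-\Theta\|y\|^2,&&\widehat F_2\ge\|o_2\|^2/120-\Theta\|o_1\|^2,\\&\widehat F_3\ge\|o_3\|^2-\Theta(\|o_1\|^2+\|o_2\|^2),&&\widehat F_4\ge-\Theta\|o_3\|^2.\end{aligned} \tag{15}$$

Add these inequalities with the weights in (14). Every $\|o_i\|^2$ receives a nonnegative coefficient, so $\widehat f\ge-\alpha^{-5}\Theta\|y\|^2$.

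(ii) Let $j$ be a grid point nearest to $y$. Put $F=F_0+F_1$ and $G=(z-z(u))^TW(z-z(u))$. Then
$$\|y-j\|\le\sqrt{2F},\qquad\|o_2-w_j\|\le\sqrt{60G}+60\|u-u_j\|.$$
By Lemma 4.1(i), the output of a fold differs from its value at $p^j$ by at most the change in its input plus the square root of its penalty. Following the stages in order gives

$$120\|u-u_j\|\le\tfrac12\Theta\sqrt F,\qquad|\zeta(p)-\zeta(p^j)|\le\tfrac12\Theta\big(\sqrt F+\sqrt G+\sqrt{F_3}+\sqrt{F_4}\big). \tag{16}$$

Moreover, $F_2=G+\psi(u)$, where $\psi(u)=60\|u\|^2-\hat u^TZ\hat u$ is convex and $\|\nabla\psi(u_j)\|\le120$. Therefore
$$\begin{aligned}f(p)-f(p^j)\ge{}&(\alpha^{-5}F-\Theta\sqrt F)+(G-\alpha^3\Theta\sqrt G)\\&+(\alpha F_3-\alpha^3\Theta\sqrt{F_3})+(\alpha^2F_4-\alpha^3\Theta\sqrt{F_4}).\end{aligned}$$
Each bracket is at least $-\Theta^2\alpha^4/4$, and $\Theta^2\alpha^4=\alpha^3/\Theta\le\alpha^3/100$.

(iii) We have $z(u_j)^TWz(u_j)=a_j\le60$, so $\|z(u_j)\|\le60k$ by (5). Lemma 4.1(ii) bounds the norms of the folding variables by $\omega^Ck$ in stages 0 and 1, and by $\omega^C$ in stages 3 and 4.

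At $p^j$ we have $o_2=w_j$ and $F_2=60-a_j$, and the other $F_i$ vanish. If $j$ is regular, then
$$o_3=|w_j+\omega\bar u_j|=\omega\mathbf 1/\sqrt N+S_jw_j.$$
The input of stage 4 is thus $\theta_j/(\omega\sqrt N)$, and (13) gives $\zeta(p^j)=\zeta_j$. ∎

### 4.3. Lower bounds for the number of products.

**THEOREM 4.3.** *There are absolute constants $N_0,C_1$ such that the following holds for $K_1,\dots,K_r,k$ as in section 4.2 with $N\ge N_0$. There is a family of instances of (1)–(2), differing only in $M$, with $\Delta=1$, $\|M\|\le1$, and*

$$M\succeq-\operatorname{diag}\big((K_1/k)^2,\dots,(K_r/k)^2,0,\dots,0\big). \tag{17}$$

*They have $r+2Nk$ free variables, at most $4^rN\omega^{C_1}$ nonnegative variables, and no other linear constraints. Any $T$-product algorithm that solves all of them to accuracy $k^{-2}\omega^{-C_1}$ satisfies $T+1>\delta Nk/360$.*

*Proof.* Substitute $y_i=(K_i/k)y_i'$ in (14). On $\mathcal E$, the points $p^j$ still lie in a ball of radius $\omega^Ck$, which we take as the trust region. Scale this ball to radius 1, divide the objective by $k^2$ times a sufficiently large power of $\omega$, and drop its constant term.

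By Lemma 4.2(i), the resulting instances satisfy $\|M\|\le1$ and (17) whenever $\mathcal E$ occurs. These instances form the family. For large $C_1$, accuracy $k^{-2}\omega^{-C_1}$ gives accuracy $\alpha^3/20$ in (14). Only $M$ depends on $W$, and one product with $M$ can be computed from one product with $W$.

Suppose that $T+1\le\delta Nk/360$. Run the algorithm and use one more product to evaluate (14) at its output. Let $\mathcal A$ be the event that the output is feasible and has value at most $59-0.58\alpha^3$. For large $N$ we have $N^{-1/4}\le\alpha^3/100$.

Under $\mathbb P$, Lemmas 3.3(i) and 4.2 show that the minimum is at least $59-0.57\alpha^3$ with probability $1-o(1)$. Hence $\mathbb P(\mathcal A)=o(1)$.

Under $\mathbb P_j$, Lemmas 3.3(ii) and 4.2 show that, with probability $1-o(1)$, the instance belongs to the family and has minimum at most $59-0.64\alpha^3$. Hence $\mathbb P_j(\mathcal A)\ge2/3-o(1)$ for every $j$. This contradicts Theorem 3.4. ∎

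For small $N$ we use a convex instance. Bounds of this type are known [3, 8], and we include the short proof in our normalization.

**LEMMA 4.4.** *Let $k\ge8$. Suppose that a $T$-product algorithm solves, to accuracy $ck^{-2}$, all instances with $n=10k$, $m=0$, $\Delta=1$, and $0\preceq M\preceq I$. If $c$ is a sufficiently small absolute constant, then $T+1>k/360$.*

*Proof.* Take $L=10$ in (4), and minimize $z^TWz-2k^{-1/2}z_1$ over $\|z\|\le60k$. On $\mathcal E$, which has probability above $0.99$, the minimum is $-Z_{11}$. After scaling, the algorithm and one more product estimate $Z_{11}$ to within $Cc$, with probability above $0.6$.

Suppose that $T+1\le k/360$. By Lemma 3.1, $\Sigma\succeq I/2$ with probability at least $0.9$. Given such a history, $Z_{11}$ has the law of $(Z_0)_{11}+10\Sigma_{11}/\chi_1^2$, whose density is bounded by an absolute constant. For small $c$, the estimate therefore succeeds with probability at most $0.2$, a contradiction. ∎

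We now reach the main result.

**THEOREM 4.5.** *There is an absolute constant $C$ with the following property. Let $T_*$ and $\ell$ be given by (3), and let $n\ge\ell^{C(r+1)}T_*$. Suppose that a $T$-product algorithm solves to accuracy $\varepsilon$ every instance in dimension $n$ that satisfies Assumption 2.1 and has at most $m$ linear constraints, all of the form $p_i\ge0$. Then*
$$T+1\ge\ell^{-C(r+1)}\,T_*.$$

*Proof.* Let $k=\lfloor\varepsilon^{-1/2}\ell^{-C_2}\rfloor$, where $C_2$ is a large absolute constant. If $k<8$, then $T_*\le(2/\varepsilon)^{(r+1)/2}\le\ell^{C(r+1)}$, and there is nothing to prove.

Otherwise, let $K_i$ be the largest power of two not exceeding $\max\{1,k\sqrt{\rho_i}\}$. Then $N=\prod_iK_i$ satisfies $\ell^{-Cr}D\le N\le D$ and $\ln N\le\ell$. Halve factors $K_i>1$, one at a time, until $4^rN\ell^{C_1}\le m$ or $N=1$. At the end,
$$\ell^{-C(r+1)}\min\{m+1,D\}\le N\le\min\{m+1,D\}.$$

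If $N\ge N_0$, apply Theorem 4.3 to the factors with $K_i\ge2$. They satisfy $(K_i/k)^2\le\rho_i$, so (17) and monotonicity of eigenvalues give Assumption 2.1. If $N<N_0$, apply Lemma 4.4. In both cases the accuracy requirement is met because $\varepsilon\le k^{-2}\ell^{-2C_2}$, and we obtain $T+1\ge cNk$.

The instances have dimension at most $\ell^{C(r+1)}T_*$. To reach dimension $n$, add variables that occur neither in the objective nor in the linear constraints. ∎

*Remark* 4.1. In Theorem 4.3 we may impose $y'\ge0$ and write $z=z^+-z^-$ with $z^\pm\ge0$. The feasible set is then $\{p\ge0:\|p\|\le1\}$, the intersection of the box $[0,1]^n$ with the trust region. For fixed $r$, taking $K_i=k$ gives the lower bound $\varepsilon^{-(r+1)/2}/\operatorname{polylog}(1/\varepsilon)$ on this set.

*Remark* 4.2. Theorem 4.3 also applies when $r$ grows. Fix $a<1$, and take $K_i=k=K$, where $K\ge8$ is a power of two with $K>(4K)^a$. Then $n=(4K)^rr^{O(1)}$. Along this sequence of dimensions, $O(\log n)$ negative eigenvalues force $\Omega(n^a)$ products at accuracy $(\log n)^{-O(1)}$.

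## 5. Algorithm descriptions.

Two algorithms match Theorem 4.5. The first is the projection method of [23] with an added random vector, analyzed by means of [6].

---

**Algorithm 1.** Block Lanczos method for few constraints.

1. Draw $g\sim N(0,I_n)$ and set $k=\lceil C\varepsilon^{-1/2}\log(2n)\rceil$.
2. Run the block Lanczos process for $\mathcal K_{k+1}(M,[q,A^T,B^T,g])$.
3. Return a global minimizer of (1)–(2) restricted to this subspace.

---

Step 3 needs no further products, although its arithmetic cost may be exponential in $m$.

The second algorithm uses a random block of size $r$, as in [18], to locate the negative curvature. It then applies the grid method of [25] with an accelerated inner solver. For a symmetric matrix $X$, let $X_-\succeq0$ denote its negative part.

---

**Algorithm 2.** Block Lanczos and grid method for many constraints.

1. Draw a Gaussian matrix $G\in\mathbb R^{n\times r}$ and set $k=\lceil C\varepsilon^{-1/2}\log(2n/\varepsilon)\rceil$. Compute an orthonormal basis $Q$ of $\mathcal K_k(M,G)$ and the matrix $Q^TMQ$.
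2. Factor $Q(Q^TMQ)_-Q^T=VV^T$, where $V\in\mathbb R^{n\times r}$ has orthogonal, possibly zero, columns in order of decreasing norm.
3. Choose a maximal $\sqrt{\varepsilon/2}$-separated subset $\mathcal Y$ of $\{y:\sum_iy_i^2/\rho_i\le1\}$.
4. For each $y\in\mathcal Y$, take $\lceil7/\sqrt\varepsilon\rceil$ accelerated projected gradient steps over (2), from a feasible point, on
$$f_y(p):=f(p)+\tfrac\varepsilon4\|p\|^2+\tfrac12\|V^Tp-y\|^2.$$
5. Return the final iterate with the smallest value of $f$.

---

For $r=0$, steps 1–3 are void and there is a single convex problem.

**THEOREM 5.1.** *Under Assumption 2.1, both algorithms solve (1)–(2) to accuracy $\varepsilon$. Algorithm 1 uses $O((m+1)\varepsilon^{-1/2}\log(2n))$ products, and Algorithm 2 uses $O(\varepsilon^{-1/2}(4^rD+r\log(2n/\varepsilon)))$ products. In particular, $C^{r+1}T_*\log(2n/\varepsilon)$ products suffice.*

*Proof.* Let $p^*$ be a global minimizer.

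*Algorithm* 1. Let $P$ be the orthogonal projector onto the complement of the range of $[q,A^T,B^T]$, and put $x=p^*-Pp^*$. Every point $x+z$ with $z=Pz$ and $\|z\|^2\le1-\|x\|^2$ is feasible. Minimizing over these points is an ordinary trust-region problem with matrix $PMP$ and linear term $PMx$, and its value is $f(p^*)$.

By [6, Corollary 2], restricting this problem to $\mathcal K_k(PMP,[PMx,Pg])$ raises its value by at most $(32+4\log^2(6\sqrt n))/(2k-1)^2$, with probability at least $2/3$. This subspace and $x$ lie in the subspace of step 2. The assertion follows.

*Algorithm* 2. Let the columns of $U_-$ be an orthonormal basis of the negative eigenspace of $M$. Let $\mathcal U$ be spanned by the eigenvectors with eigenvalues below $-\varepsilon/4$. The matrix $U_-^TG$ is Gaussian with at most $r$ rows. By standard estimates [26], $\|G\|\,\|(U_-^TG)^\dagger\|\le Cn^3$ with probability at least $2/3$. Assume this bound.

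Let $\pi(\lambda)=\mathscr T_{k-1}(1-2\lambda)$, where $\mathscr T_{k-1}$ is the Chebyshev polynomial. Then $|\pi|\le1$ on $[0,1]$, and $\pi(\lambda)\ge(1+\sqrt\varepsilon)^{k-1}/2$ for $\lambda\le-\varepsilon/4$. For a unit vector $u\in\mathcal U$, choose $u'\in\mathcal U$ with $\pi(M)u'=u$. The vector
$$\pi(M)G(U_-^TG)^\dagger U_-^Tu'\in\mathcal K_k(M,G)$$
agrees with $u$ on the negative eigenspace. Its remaining component has norm at most $Cn^3\|u'\|\le\eta:=\varepsilon/(32\sqrt n)$.

Rotating through the principal angles, we obtain an orthogonal $O$ with $\|O-I\|\le2\eta$ and $O\mathcal U\subset\mathcal K_k(M,G)$. Put $\widetilde M=OMO^T$, so that $\|\widetilde M-M\|\le4\eta$. The range of $Q$ contains every eigenvector of $\widetilde M$ with eigenvalue below $-\varepsilon/4$. Hence
$$\widetilde M+Q(Q^T\widetilde MQ)_-Q^T\succeq-\tfrac\varepsilon4I.$$
The map $X\mapsto X_-$ is nonexpansive in the Frobenius norm, and therefore
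$$M+VV^T\succeq-\big(\tfrac\varepsilon4+4\eta+4\eta\sqrt n\big)I\succeq-\tfrac\varepsilon2I.$$

Thus each $f_y$ is convex and has a 3-Lipschitz gradient. After $t$ accelerated steps its error is at most $24/(t+1)^2$ [1, Theorem 10.34], which is at most $\varepsilon/2$ in step 4.

By interlacing, $Q^TMQ$ has at most $r$ negative eigenvalues, and column $i$ of $V$ has squared norm at most $\rho_i$. So $V^Tp^*$ lies in the ellipsoid of step 3, and some $y\in\mathcal Y$ satisfies $f_y(p^*)\le f(p^*)+\varepsilon/2$. Since $f\le f_y$, the returned point has error at most $\varepsilon$.

It remains to count $\mathcal Y$. The balls of radius $\sqrt{\varepsilon/8}$ about its points have disjoint interiors and lie in the ellipsoid with semiaxes $\sqrt{2(\rho_i+\varepsilon/8)}$. Comparing volumes gives $|\mathcal Y|\le4^rD$. ∎

## 6. Conclusion and future work.

For a fixed number of negative eigenvalues and sufficiently large dimension, Theorems 4.5 and 5.1 determine the randomized matrix-vector complexity of the ETR subproblem up to polylogarithmic factors. The cost grows linearly with the number of constraints until that number reaches $D$, and then levels off. Nonnegativity constraints are already as hard as general linear constraints.

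Several questions remain. The gap between our bounds contains the factor $\ell^{O(r)}$, so they are not sharp when $r$ grows at constant accuracy. The constants in the lower bound are large, and the hard instances say little about typical problems. Finally, the bounds count products with $M$. They do not limit methods that read the entries of a sparse $M$ or factor it.
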